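# A short proof of the termination and convergence theorems for the piecewise line-search in the SQP method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Armand and Gilbert proved two theorems on their piecewise line-search for equality constrained optimization. Both are deduced here from one elementary lemma on backtracking. Let the data be continuously differentiable on an open set, the constraint Jacobian have full rank, and the chosen basis of its null space be bounded. Then the search, run with a positive definite matrix, terminates unless the multipliers are unbounded, the merit function tends to $-\infty$, or the points converge to the boundary of the domain. The original bounds on the Jacobian and on its singular values are not needed. The corresponding alternative for the overall SQP algorithm follows when, in addition, the derivatives are uniformly continuous, every search terminates, and the matrices and their inverses are bounded.

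**Key words:** backtracking, equality constrained optimization, exact penalty function, piecewise line-search, successive quadratic programming.

**AMS Subject Classification:** primary: 65K05; secondary: 49M37, 90C30.

## 1 Introduction

This note concerns the problem

$$\begin{array}{rl}\min & f(x)\\ \text{subject to} & c(x)=0,\quad x\in\Omega.\end{array}\tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^n$ is open, the functions $f:\Omega\to\mathbb R$ and $c:\Omega\to\mathbb R^m$ $(1\le m<n)$ are continuously differentiable, and the Jacobian $A(x)$ of $c$ has rank $m$ at every $x\in\Omega$.

Quasi-Newton versions of the SQP method for (1.1) replace a Hessian by a matrix $M_k$, which the BFGS formula keeps positive definite only under a curvature condition. Powell [13] and Byrd, Tapia, and Zhang [6] obtain this condition by correcting the data of the update. Gilbert [9], working with reduced methods, obtains it by searching along a broken line. Armand and Gilbert [2] carried this piecewise line-search (PLS) over to the SQP method. Their main result on the search is its finite termination, up to explicit degenerate situations [2, Theorem 4.4]. They also give a global convergence theorem for the resulting algorithm [2, Theorem 5.3].

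The termination proof in [2] first bounds a right inverse of $A(x)$ and shows that it is continuous. It then shows that the search directions have a limit, and passes to the limit in a violated Armijo inequality by means of Clarke's theory of regular functions. Global convergence is proved by a separate argument, which uses quadratic estimates and a subsequence of vanishing stepsizes.

Our proof rests on the observation that, in both theorems, the case to be analyzed is one in which the merit function $\Theta$ and the directions $d$ satisfy

$$-\Theta'(x;d)\ \ge\ \kappa\,(1+\|d\|^2)\tag{1.2}$$

for a fixed $\kappa>0$. For the PLS, this comes from keeping a quadratic term that appears in [2, (4.3)] but is discarded in the termination proof. Under (1.2), a backtracking step lowers $\Theta$ by a fixed multiple of its length. It also lowers $\Theta$ by a fixed amount wherever the derivatives vary little. These two facts give both theorems, with no right inverse to estimate, no limit direction, and no nonsmooth analysis.

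The conclusions are those of [2], and the hypotheses are weaker.

- Theorem 4.2 (termination) requires a positive definite matrix and a bounded basis of the null space of $A$. It does not require $A$ to be bounded, its singular values to be bounded away from zero, or the basis to be continuous.
- Theorem 5.1 (convergence) requires, as in [2], terminating searches and bounds on the basis, the matrices, and their inverses. Lipschitz continuity of the derivatives is relaxed to uniform continuity, and $\Omega$ need not be convex.

Several ingredients are not new. The algorithms, and the slope estimate reproved in Proposition 4.1, are due to Armand and Gilbert. The stepsize rule goes back to Armijo [3], and the merit function is that of Bonnans [4]. Bounding a step from below by a modulus of continuity is classical (see Ortega and Rheinboldt [12]). Stepsize bounds for nonsmooth merit functions, under Lipschitz hypotheses, are given by Burke and Engle [5, Theorem 4.1] and by Goyens and Feppon [10, Section 6]. Deducing convergence from a decrease that dominates the step length is the device behind Caristi's theorem [7], and a variant appears in Absil, Mahony, and Andrews [1]. What is added here is the use of (1.2) to reduce both theorems to one lemma. All comparisons refer to the report [2]. We have not been able to consult its journal version [11], and we know of no other proof of these theorems.

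Section 2 fixes the notation and Section 3 proves the lemma. Sections 4 and 5 apply it to the search and to the overall algorithm. No result of the cited works is used in the proofs.

## 2 Background material and notation

We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_M=(h^\top Mh)^{1/2}$ for a symmetric positive definite matrix $M$. We fix a norm $\|\cdot\|_P$ on $\mathbb R^m$ and denote its dual norm by $\|\cdot\|_D$. The norm of an $m\times n$ matrix is the operator norm from $\|\cdot\|$ to $\|\cdot\|_P$. The closed Euclidean ball with center $x$ and radius $R>0$ is $B(x,R)$.

For each $x\in\Omega$, a matrix $Z^-(x)$ is given whose columns form a basis of the null space of $A(x)$. The *reduced gradient* is $g(x)=Z^-(x)^\top\nabla f(x)$, and $x$ is *stationary* if $g(x)=0$ and $c(x)=0$. We abbreviate $g_k=g(x_k)$, $c_k=c(x_k)$, and $Z_k^-=Z^-(x_k)$.

Let $M_k$ be symmetric positive definite. The SQP direction $q=d_k^{\rm QP}(x)$ and its multiplier $\lambda=\lambda_k^{\rm QP}(x)$ form the unique solution of

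$$\nabla f(x)+M_kq+A(x)^\top\lambda=0,\qquad c(x)+A(x)q=0.\tag{2.1}$$

The *transversal direction* $v_k(x)$ is the solution of the linearized constraints with least $M_k$-norm. It is characterized by

$$c(x)+A(x)v_k(x)=0,\qquad Z^-(x)^\top M_kv_k(x)=0,\tag{2.2}$$

and is denoted by $-\widehat A_k^-(x)c(x)$ in [2]. At the iterate $x_k$, we set

$$d_k=d_k^{\rm QP}(x_k),\quad \lambda_k^{\rm QP}=\lambda_k^{\rm QP}(x_k),\quad H_k=(Z_k^{-\top}M_kZ_k^-)^{-1},\quad u_k=-H_kg_k.$$

Multiplying the first equation of (2.1) by $Z_k^{-\top}$ gives the first identity below. The second follows from it and (2.2), since $d_k-v_k(x_k)$ lies in the range of $Z_k^-$:

$$g_k=-Z_k^{-\top}M_kd_k,\qquad d_k=Z_k^-u_k+v_k(x_k).\tag{2.3}$$

For $\mu\in\mathbb R^m$ and $\sigma>0$, the merit function is

$$\Theta_{\mu,\sigma}(x)=f(x)+\mu^\top c(x)+\sigma\|c(x)\|_P.$$

If $c(x)+A(x)d=0$, then $c(x+td)=(1-t)c(x)+o(t)$, so that

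$$\Theta'_{\mu,\sigma}(x;d)=\nabla f(x)^\top d-\mu^\top c(x)-\sigma\|c(x)\|_P.\tag{2.4}$$

Penalty parameters are updated with the function

$$\Phi(\sigma,\tau)=\begin{cases}\sigma&\text{if }\tau\le\sigma,\\ \max(2\sigma,\tau)&\text{otherwise.}\end{cases}$$

Note that $\Phi(\sigma,\tau)\ge\tau$. A positive sequence satisfying $\sigma_j=\Phi(\sigma_{j-1},\tau_j)$ at least doubles whenever it changes, and it changes only when $\tau_j>\sigma_{j-1}$. Hence

$$\text{either }\{\sigma_j\}\text{ is eventually constant, or }\sigma_j\to+\infty\text{ and }\limsup_{j\to\infty}\tau_j=+\infty.\tag{2.5}$$

## 3 The approach

Fix $\omega_1\in(0,1)$ and $\rho\in(0,\frac12]$. In this section $\Theta=\Theta_{\mu,\sigma}$ is fixed as well.

### 3.1 Backtracking

A trial stepsize $t$ along $d$ at $x$ is *accepted* if it satisfies the Armijo condition

$$x+td\in\Omega\qquad\text{and}\qquad\Theta(x+td)\le\Theta(x)+\omega_1t\,\Theta'(x;d).\tag{3.1}$$

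*Backtracking* tries $t=1$ first, replaces a rejected $t$ by any number in $[\rho t,(1-\rho)t]$, and returns the first accepted trial.

Given $\kappa>0$, we call a ball *$\kappa$-flat* if it is contained in $\Omega$ and any two of its points $y,z$ satisfy

$$\|\nabla f(y)-\nabla f(z)\|+(\|\mu\|_D+\sigma)\,\|A(y)-A(z)\|\le(1-\omega_1)\kappa.$$

By continuity, each point of $\Omega$ is the center of a $\kappa$-flat ball. A ball contained in a $\kappa$-flat ball is $\kappa$-flat.

### 3.2 Decrease of the merit function

**Lemma 3.1.** *Let $x\in\Omega$, $d\in\mathbb R^n$, and $\kappa>0$ satisfy $c(x)+A(x)d=0$ and (1.2). Then backtracking returns a stepsize $\alpha$ after finitely many trials, and*

$$\Theta(x)-\Theta(x+\alpha d)\ge\omega_1\kappa\,\|\alpha d\|.\tag{3.2}$$

*Moreover, if $B(x,R)$ is $\kappa$-flat, then*

$$\Theta(x)-\Theta(x+\alpha d)\ge\omega_1\kappa\min(1,\rho R).\tag{3.3}$$

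**Proof.** Put $s=-\Theta'(x;d)$. By (1.2), $s\ge\kappa\max(1,\|d\|)$. Let $B(x,R)$ be $\kappa$-flat, and let $t\in(0,1]$ satisfy $t\|d\|\le R$. Write

$$f(x+td)=f(x)+t\nabla f(x)^\top d+e_f,\qquad c(x+td)=(1-t)c(x)+e_c,$$

where

$$e_f=\int_0^t\big(\nabla f(x+\xi d)-\nabla f(x)\big)^\top d\;\mathrm d\xi,\qquad e_c=\int_0^t\big(A(x+\xi d)-A(x)\big)d\;\mathrm d\xi.$$

The triangle inequality, (2.4), and flatness give

$$\begin{aligned}\Theta(x+td)&\le\Theta(x)-ts+|e_f|+(\|\mu\|_D+\sigma)\|e_c\|_P\\ &\le\Theta(x)-ts+(1-\omega_1)\kappa t\|d\|\\ &\le\Theta(x)-\omega_1ts.\end{aligned}$$

Thus every trial with $t\|d\|\le R$ is accepted. Since the trials decrease geometrically, backtracking stops. If $\alpha\ne1$, the last rejected trial $t$ satisfies $t\|d\|>R$ and $\alpha\ge\rho t$. Hence $\alpha=1$ or $\|\alpha d\|>\rho R$. Both estimates now follow from

$$\Theta(x)-\Theta(x+\alpha d)\ge\omega_1\alpha s\ge\omega_1\kappa\max(\alpha,\|\alpha d\|).\qquad\square$$

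## 4 The piecewise line-search

Fix $\omega_2\in(0,1)$. The search of [2] looks for a point $x$ satisfying the *reduced Wolfe condition*

$$g(x)^\top u_k\ge\omega_2\,g_k^\top u_k.\tag{4.1}$$

Its data are a point $x_k\in\Omega$, a symmetric positive definite matrix $M_k$, a vector $\mu_k\in\mathbb R^m$, and numbers $\underline\sigma_k>0$ and $\sigma_k\ge\underline\sigma_k+\|\lambda_k^{\rm QP}-\mu_k\|_D$.

PLS ALGORITHM:

0. Start with $i=0$, $x_{k,0}=x_k$, and $\sigma_{k,0}=\sigma_k$.
1. Let $d_{k,i}=Z^-(x_{k,i})u_k+v_k(x_{k,i})$. Obtain $\alpha_{k,i}$ by backtracking on $\Theta_{\mu_k,\sigma_{k,i}}$ along $d_{k,i}$ at $x_{k,i}$, and put $x_{k,i+1}=x_{k,i}+\alpha_{k,i}d_{k,i}$.
2. If $x_{k,i+1}$ satisfies (4.1), stop with $i_k=i+1$ and $x_{k+1}=x_{k,i+1}$.
3. Otherwise replace $i$ by $i+1$, put $\sigma_{k,i}=\Phi\big(\sigma_{k,i-1},\ \underline\sigma_k+\|\lambda_k^{\rm QP}(x_{k,i})-\mu_k\|_D\big)$, and return to Step 1.

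A pass through Step 1 is an *inner iteration*. By (2.3), $d_{k,0}=d_k$. At each inner iteration,

$$c(x_{k,i})+A(x_{k,i})d_{k,i}=0\qquad\text{and}\qquad\sigma_{k,i}\ge\underline\sigma_k+\|\lambda_k^{\rm QP}(x_{k,i})-\mu_k\|_D.\tag{4.2}$$

### 4.1 Descent directions

Let $s_{k,i}=-\Theta'_{\mu_k,\sigma_{k,i}}(x_{k,i};d_{k,i})$.

**Proposition 4.1.** *At every inner iteration $i\ge0$,*

$$s_{k,i}\ge\omega_2\,g_k^\top H_kg_k+\|v_k(x_{k,i})\|_{M_k}^2.\tag{4.3}$$

*At the first one,*

$$s_{k,0}\ge\|d_k\|_{M_k}^2+\underline\sigma_k\|c_k\|_P.\tag{4.4}$$

**Proof.** Let $x=x_{k,i}$ and $v=v_k(x)$, and let $(q,\lambda)$ solve (2.1). Since $A(x)(q-v)=0$, (2.2) gives $q^\top M_kv=\|v\|_{M_k}^2$. Taking the scalar product of the first equation of (2.1) with $v$, we get

$$\nabla f(x)^\top v=-\|v\|_{M_k}^2+\lambda^\top c(x).$$

Therefore, by (2.4) and (4.2),

$$\begin{aligned}s_{k,i}&=-g(x)^\top u_k+\|v\|_{M_k}^2-(\lambda-\mu_k)^\top c(x)+\sigma_{k,i}\|c(x)\|_P\\ &\ge-g(x)^\top u_k+\|v\|_{M_k}^2+\underline\sigma_k\|c(x)\|_P.\end{aligned}$$

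For $i\ge1$, condition (4.1) fails at $x$, so $-g(x)^\top u_k>\omega_2g_k^\top H_kg_k$. For $i=0$, we have $-g(x)^\top u_k=g_k^\top H_kg_k=\|Z_k^-u_k\|_{M_k}^2$. This proves (4.3). It also proves (4.4), because the two components of $d_k$ in (2.3) are $M_k$-orthogonal. $\square$

It follows that Step 1 can always be completed. If $x_k$ is stationary, then $u_k=0$ and $d_k=0$, so the search stops at once with $x_{k+1}=x_k$. Otherwise $s_{k,0}>0$ by (4.3) and (4.4). An inner iteration $i\ge1$ occurs only if $g_k\ne0$, since (4.1) is trivial when $g_k=0$, and then $s_{k,i}>0$ by (4.3). Whenever $s_{k,i}>0$, Lemma 3.1 applies with $\kappa=s_{k,i}/(1+\|d_{k,i}\|^2)$ and shows that backtracking stops.

### 4.2 Finite termination

The next statement contains [2, Theorem 4.4].

**Theorem 4.2.** *Let $f$ and $c$ be continuously differentiable on $\Omega$, with $A$ of full rank and $Z^-$ bounded on $\Omega$. For the PLS algorithm started at $x_k\in\Omega$ with a symmetric positive definite $M_k$, one of the following holds.*

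*(i) The search stops after finitely many inner iterations, each of which satisfies the Armijo condition (3.1). Its last point $x_{k+1}$ lies in $\Omega$ and satisfies the reduced Wolfe condition (4.1).*

*(ii) The search produces an infinite sequence $\{x_{k,i}\}_i$ in $\Omega$, and*

- *(a) either $\sigma_{k,i}\to+\infty$ and $\limsup_{i\to\infty}\|\lambda_k^{\rm QP}(x_{k,i})\|_D=+\infty$,*
- *(b) or $\sigma_{k,i}$ equals a constant $\overline\sigma_k$ for large $i$, and then $\Theta_{\mu_k,\overline\sigma_k}(x_{k,i})\to-\infty$ or $\{x_{k,i}\}_i$ converges to a boundary point of $\Omega$.*

**Proof.** If the search stops, (i) holds by construction. Assume that it does not, so that $g_k\ne0$. By (2.5), either (ii-a) holds or $\sigma_{k,i}=\overline\sigma_k$ for all $i$ beyond some $i_0$. In the second case put $\Theta=\Theta_{\mu_k,\overline\sigma_k}$. The sequence $\{\Theta(x_{k,i})\}_{i\ge i_0}$ is nonincreasing, and we may assume that it is bounded below.

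Since $M_k$ and $u_k$ are fixed and $Z^-$ is bounded, there is a constant $C>0$ such that

$$1+\|d_{k,i}\|^2\le C\big(1+\|v_k(x_{k,i})\|_{M_k}^2\big)\qquad\text{for all }i.$$

By (4.3), inequality (1.2) then holds for all $i\ge i_0$, with $\kappa=\min(1,\omega_2g_k^\top H_kg_k)/C>0$. Summing (3.2) gives $\sum_i\|x_{k,i+1}-x_{k,i}\|<\infty$, so $x_{k,i}$ converges to a point $\overline x$ in the closure of $\Omega$.

If $\overline x$ were in $\Omega$, some ball $B(\overline x,2R)$ would be $\kappa$-flat, and so would $B(x_{k,i},R)$ for all large $i$. By (3.3), each of these inner iterations would lower $\Theta$ by at least $\omega_1\kappa\min(1,\rho R)$, contrary to the lower bound. Hence $\overline x$ is a boundary point. $\square$

An orthonormal basis is automatically bounded. With this choice, Theorem 4.2 needs nothing beyond continuous differentiability and full rank. The proof in [2] also uses the continuity of $Z^-$. It is useful to dispense with this, because the standard QR factorization does not give a continuous basis, as Coleman and Sorensen [8] showed.

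## 5 Convergence results

### 5.1 The overall algorithm

Fix $K>0$ and $a_1,a_2,a_3>1$, and let

$$\varepsilon_k=\min_{0\le j\le k}\big(\|g_j\|+\|c_j\|_P\big).$$

In [2], the matrix $M_{k+1}$ comes from a BFGS update designed to preserve positive definiteness. The particular update plays no part in the proof, so Step 2 below allows any symmetric positive definite matrix. The other rules are those of [2].

OVERALL ALGORITHM:

0. Take $x_0\in\Omega$, a symmetric positive definite $M_0$, and $\underline\sigma_0>0$. Put $\mu_0=\lambda_0^{\rm QP}$, $\sigma_0=\underline\sigma_0$, and $k=k'=k''=0$.
1. If $\|c_k\|\le K\|g_k\|$, obtain $x_{k+1}$ from the PLS algorithm. Otherwise carry out only its first inner iteration, and put $i_k=1$ and $x_{k+1}=x_{k,1}$.
2. Choose a symmetric positive definite $M_{k+1}$.
3. If $\varepsilon_{k+1}\le\varepsilon_{k'}/a_1$ and $\alpha_{k,0}\ne1$, put $k'=k+1$ and $\underline\sigma_{k+1}=\underline\sigma_k/a_2$. Otherwise put $\underline\sigma_{k+1}=\underline\sigma_k$.
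4. If $\varepsilon_{k+1}\le\varepsilon_{k''}/a_3$, put $k''=k+1$, $\mu_{k+1}=\lambda_{k+1}^{\rm QP}$, and $\sigma_{k+1}=\underline\sigma_{k+1}$. Otherwise put $\mu_{k+1}=\mu_k$ and $\sigma_{k+1}=\Phi\big(\sigma_{k,i_k-1},\ \underline\sigma_{k+1}+\|\lambda_{k+1}^{\rm QP}-\mu_{k+1}\|_D\big)$.
5. Replace $k$ by $k+1$ and return to Step 1.

Steps 0 and 4 guarantee the inequality on $\sigma_k$ required by the PLS algorithm.

### 5.2 Global convergence

The next statement contains [2, Theorem 5.3]. We denote the complement of $\Omega$ by $\Omega^c$ and take the distance to the empty set to be $+\infty$.

**Theorem 5.1.** *Let $\nabla f$ and $A$ be uniformly continuous on $\Omega$, with $A$ of full rank and $Z^-$ bounded on $\Omega$. Assume that the overall algorithm produces an infinite sequence $\{x_k\}$ (so that every search terminates), and that $\{M_k\}$ and $\{M_k^{-1}\}$ are bounded. Then one of the following holds.*

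*(i) $\liminf_{k\to\infty}(\|g_k\|+\|c_k\|_P)=0$.*

*(ii) The vector $\mu_k$ equals a constant $\mu$ for large $k$, and*

- *(a) either the families $\{\sigma_{k,i}\}$ and $\{\lambda_k^{\rm QP}(x_{k,i})\}$, indexed by $k\ge0$ and $0\le i<i_k$, are both unbounded,*
- *(b) or $\sigma_{k,i}$ equals a constant $\sigma$ for all large $k$ and all $0\le i<i_k$, and then $\Theta_{\mu,\sigma}(x_k)\to-\infty$ or $\liminf_{k\to\infty}\operatorname{dist}(x_k,\Omega^c)=0$.*

**Proof.** Assume that (i) fails. No iterate is stationary, since all later iterates would coincide with it. Hence $\varepsilon=\inf_k\varepsilon_k>0$. Each change of $k'$ divides $\varepsilon_{k'}$ by at least $a_1$, and each change of $k''$ divides $\varepsilon_{k''}$ by at least $a_3$. So these indices change only finitely often. From some iteration on, $\mu_k=\mu$, $\underline\sigma_k=\underline\sigma$, and the numbers $\sigma_{k,i}$, listed in order of use, are generated by $\Phi$. By (2.5), either (ii-a) holds or they are eventually equal to some $\sigma$. Consider the second case, with $k$ large and $\Theta=\Theta_{\mu,\sigma}$.

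By (2.3) and the bounds on $Z^-$ and $M_k$, we have $\|g_k\|\le C\|d_k\|$ for some constant $C>0$. Thus $C\|d_k\|+\|c_k\|_P\ge\varepsilon$, which keeps $\|d_k\|^2+\|c_k\|_P$ bounded away from zero. By (4.4) and the bound on $M_k^{-1}$, there are then constants $b,\kappa>0$ such that

$$s_{k,0}\ge b\big(\|d_k\|^2+\|c_k\|_P\big)\ge\kappa\big(1+\|d_k\|^2\big).$$

This is (1.2) for the first inner iteration.

If $\liminf_k\operatorname{dist}(x_k,\Omega^c)>0$, uniform continuity provides a radius $R>0$ for which all the balls $B(x_k,R)$ with $k$ large are $\kappa$-flat. The later inner iterations do not increase $\Theta$, so (3.3) yields

$$\Theta(x_{k+1})\le\Theta(x_{k,1})\le\Theta(x_k)-\omega_1\kappa\min(1,\rho R).$$

Therefore $\Theta(x_k)\to-\infty$. $\square$

## 6 Conclusion

The termination and convergence theorems of Armand and Gilbert both follow from Lemma 3.1, once the slope estimate is put in the form (1.2). The merit function itself controls the transversal part of the step, which is why no bound on the constraint Jacobian or on its right inverse is needed. The boundedness of $M_k$ and $M_k^{-1}$ remains a hypothesis of Theorem 5.1, as it is in [2]. The local results of [2] on acceptance of the unit stepsize are independent of these two theorems and are not treated here.
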